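# Exact and Approximate Determination of the Handicap of a Sufficient Matrix

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the handicap $\hat\kappa$ of a rational sufficient matrix of order $n$ and encoding length $L$ can be computed exactly in time $3^n\operatorname{poly}(L)$. Väliaho's method, the best one known so far, solves on the order of $4^n$ algebraic equations numerically for a **P**-matrix. We extend his reduction theorem for non-**P**-matrices to a sharp inequality for all sufficient matrices. As a result, $1+4\hat\kappa$ can be approximated within any fixed factor greater than one in time $c^n\operatorname{poly}(L)$, with $c<3$ depending on the factor. On the other hand, for each $\delta>0$ it is NP-hard to distinguish **P**-matrices with $\hat\kappa\le 2^{-L^{1-\delta}}$ from those with $\hat\kappa\ge 2^{L^{1-\delta}}$. Finally, we settle Väliaho's continuity conjecture: on the set of sufficient matrices, the handicap is continuous at $A$ if and only if $A$ has no two vanishing principal minors whose index sets differ in exactly one element.

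## 1. INTRODUCTION

Sufficient matrices were introduced by Cottle, Pang, and Venkateswaran [5] in the study of the linear complementarity problem. Let $x*y$ denote the componentwise product of two vectors. A matrix $A\in\mathbb R^{n\times n}$ is *column sufficient* if $x*Ax\le0$ implies $x*Ax=0$, and *sufficient* if both $A$ and $A^T$ are column sufficient. The class **SU** of sufficient matrices contains the class **P** of matrices with positive principal minors, and its members have nonnegative principal minors.

Let $\sigma_+(x)$ be the sum of the positive components of $x*Ax$, and $\sigma_-(x)$ the absolute value of the sum of the negative ones. By [12, 10, 15], $A$ is sufficient exactly when some $\kappa\ge0$ satisfies

$$\sigma_-(x)\le(1+4\kappa)\,\sigma_+(x)\qquad\text{for all }x\in\mathbb R^n.\tag{1.1}$$

The least such $\kappa$ is the *handicap* $\hat\kappa(A)$. It governs the complexity bounds of interior point methods [12]. We shall mostly work with

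$$\theta(A):=1+4\hat\kappa(A).$$

Väliaho [16] gave a recursive method for determining the handicap. For a **P**-matrix it visits the principal submatrices of all principal pivotal transforms. For each of them, and each splitting of its index set into two classes, it solves an algebraic equation numerically. Even after repetitions are removed, about $4^n/2$ splittings remain. For a sufficient matrix of order $n\ge3$ outside **P**, he reduced the problem to order $n-1$. He also proved that $\hat\kappa(A^T)=\hat\kappa(A)$ and conjectured that $\hat\kappa$ is continuous on **SU**.

De Klerk and E.-Nagy [6] showed that the handicap can be exponential in the encoding length $L$, and used semidefinite programming to bound it for **P**-matrices. E.-Nagy and Végh [7] proved that $\hat\kappa\le2^{O(L)}$. Ma, Végh, and Vladu [13] characterized the handicap by operator norms and showed that approximating $\theta$ within a factor below $17/16$ is NP-hard, even for triangular **P**-matrices. They report that Väliaho's method is still the best known algorithm. They also ask for stronger inapproximability results, in particular for $\log(2+\hat\kappa)$.

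Sections 2 and 3 collect what we need from earlier work. In Section 4 we show that, for any sufficient matrix of order $n\ge3$, passing to order $n-1$ loses at most the factor $1-1/\lceil n/2\rceil$ in $\theta$, and that this is sharp. Section 5 contains the main result: the handicap of a rational sufficient matrix can be computed exactly in time $3^n\operatorname{poly}(L)$. The search over splittings is replaced by a single convex program. The inequality of Section 4 then gives faster approximation algorithms. In Section 6 we show that, unless $\mathrm P=\mathrm{NP}$, even $\log(2+\hat\kappa)$ cannot be approximated in polynomial time within a factor $L^{1-\delta}$. We also show that the exponential time hypothesis rules out computing the handicap in time $2^{o(n)}\operatorname{poly}(L)$. Section 7 identifies the points of continuity of the handicap; the conjecture fails at all other points of **SU**.

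## 2. PRELIMINARIES

We put $N=\{1,\dots,n\}$ and write $A_{RS}$ for the submatrix with rows in $R$ and columns in $S$. The sets $R\cup\{i\}$ and $R\setminus\{i\}$ are written $R+i$ and $R-i$, and $\triangle$ is the symmetric difference. The vector of ones is $\mathbf 1$, the coordinate vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. A matrix $A$, symmetric or not, is *psd* if $x^TAx\ge0$ for all $x$. The empty principal minor equals one.

If $A_{TT}$ is nonsingular, exchanging $x_T$ and $y_T$ in $y=Ax$ gives the *principal pivotal transform* $\mathscr P_TA$. The exchange leaves $x*y$ unchanged. We have $\mathscr P_U\mathscr P_TA=\mathscr P_{T\triangle U}A$ whenever the left side is defined, and

$$\det(\mathscr P_TA)_{UU}=\frac{\det A_{T\triangle U,\,T\triangle U}}{\det A_{TT}};\tag{2.1}$$

see [4]. In particular, pivoting preserves the class **P**. Also, $A\in\mathbf P$ if and only if $\sigma_+(x)>0$ for all $x\ne0$ [4, Theorem 3.3.4].

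We call a matrix $(\mathscr P_TA)_{KK}$ a *section* of $A$ of order $|K|$. The section is *reduced* if $T\cap K=\varnothing$. Pivoting it on $U\subset K$ gives $(\mathscr P_{T\triangle U}A)_{KK}$, so a section of a section is again a section. For $A\in\mathbf{SU}$ define

$$\theta_k(A):=\max\{\theta(B)\mid B\text{ is a section of }A\text{ of order }k\}.$$

We shall use the following known facts.

**THEOREM 2.1.** *Let $A\in\mathbf{SU}\cap\mathbb R^{n\times n}$.*

(i) [2] *If $a_{jj}=0$ and $i\ne j$, then $a_{ij}=a_{ji}=0$ or $a_{ij}a_{ji}<0$.*

(ii) [16, Theorems 3.2–3.4 and 7.1] *Every section $B$ of $A$ is sufficient, and $\theta(B)\le\theta(A)$. The value $\theta(A)$ is unchanged by pivoting, by transposition, and by passing to $DAD$ with $D$ diagonal and nonsingular.*

(iii) [16, Theorem 6.2] *If $n\ge3$ and $A\notin\mathbf P$, then $\theta(A)=\theta_{n-1}(A)$.*

(iv) [16, Theorem 4.1] *Let $n=2$, and put $\alpha=\sqrt{a_{11}a_{22}}$, $\gamma=\sqrt{\det A}$, $\beta=\max\{|a_{12}|,|a_{21}|\}$. If $\alpha+\gamma=0$, then $\theta(A)=1$. Otherwise*

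$$\theta(A)=\max\left\{1,\ \frac{\beta^2}{(\alpha+\gamma)^2}\right\}.\tag{2.2}$$

In [16], part (iv) is stated for matrices that are not psd. The remaining cases are immediate. If $\alpha+\gamma=0$, then $A$ is diagonal by (i). If $\beta>\alpha+\gamma$, then $|a_{12}+a_{21}|-2\alpha\ge((\beta-\alpha)^2-\gamma^2)/\beta>0$, so $A$ is not psd.

By (ii),

$$1=\theta_1(A)\le\theta_2(A)\le\dots\le\theta_n(A)=\theta(A).$$

Each $\theta_k$ has the invariance properties listed in (ii). Indeed, the sections of $DAD$ and of $A^T$ have the forms $D'BD'$ and $D'B^TD'$, where $B$ is a section of $A$ and $D'$ is diagonal and nonsingular.

**THEOREM 2.2** [3]. *A matrix of order $n\ge2$ is sufficient if and only if all its sections of order two are sufficient.*

Running times refer to the Turing model. A real algebraic number is given *exactly* by an integer polynomial and a rational interval that isolates it among the real roots. We need three standard tools.

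(T1) In polynomial time one can isolate the real roots of an integer polynomial, find the sign of another integer polynomial at each root, and compare two real algebraic numbers [1, Chapter 10].

(T2) Suppose that a convex function on a rational box has a Lipschitz constant of polynomial encoding length and can be evaluated to any precision in polynomial time. Then a rational point of the box with value within $\eta$ of the minimum can be found in time polynomial in the data and $\log(1/\eta)$ [9, Section 4.3].

(T3) Let $g\neq0$ and $h$ be integer polynomials with $g(t)=0\ne h(t)$. Then $|h(t)|\ge\|h\|_1^{1-\deg g}\|g\|_1^{-\deg h}$, where $\|\cdot\|_1$ is the sum of the absolute values of the coefficients. This is Liouville's inequality [17, Chapter 3].

## 3. CRITICAL MATRICES

We call a **P**-matrix $B$ of order $m\ge3$ *critical* if $\theta(B)>\theta_{m-1}(B)$. Pivoting preserves this property. The two lemmas below put the analysis of [16, Sections 5 and 6] into the form that we need.

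**LEMMA 3.1.** *Let $A\in\mathbf{SU}$ and $k\ge3$. If $\theta_k(A)>\theta_{k-1}(A)$, then $\theta_k(A)=\theta(B)$ for some critical reduced section $B$ of order $k$.*

*Proof.* Choose $B=(\mathscr P_TA)_{KK}$ of order $k$ with $\theta(B)=\theta_k(A)$. Then $\theta(B)>\theta_{k-1}(A)\ge\theta_{k-1}(B)$. By Theorem 2.1(iii), $B\in\mathbf P$, so $B$ is critical. Pivoting on $T\cap K$ makes it reduced. ∎

**LEMMA 3.2.** *Let $B$ be critical and $\theta=\theta(B)$. There is a unit vector $x$ such that $p=x*Bx$ has no zero component and $\sigma_-(x)=\theta\sigma_+(x)>0$. Put*

$$R=\{i\mid p_i<0\},\qquad S=\{i\mid p_i>0\},$$

*and let $W(t)$ be the diagonal matrix with entries $1$ on $R$ and $t$ on $S$. Then*

$$Q(t):=W(t)B+B^TW(t)\tag{3.1}$$

*is psd for $t=\theta$, and the kernel of $Q(\theta)$ is spanned by $x$.*

*Proof.* The function $f=\theta\sigma_+-\sigma_-$ is nonnegative. Call $x\ne0$ *extremal* if $f(x)=0$. The ratio $\sigma_-/\sigma_+$ is continuous on the unit sphere and $\theta>1$, so an extremal unit vector exists.

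Let $x$ be extremal and $y=Bx$. If $x_i=0$, the ratio $\theta$ is attained for the matrix obtained by deleting row and column $i$ of $B$. If $y_i=0$, the same holds with $\mathscr P_{\{i\}}B$ in place of $B$. Both cases contradict criticality. Hence $x*y$ has no zero component.

Near $x$ we therefore have $2f(z)=z^TQ(\theta)z$. This quadratic form has a local minimum at $x$, so $Q(\theta)$ is psd and $Q(\theta)x=0$.

Suppose that the kernel contains a vector $h$ independent of $x$. Choose the sign of $h$ so that some coordinate of $x+sh$ vanishes for some $s>0$. Let $s_0>0$ be the first value at which a component of $(x+sh)*B(x+sh)$ vanishes. Then $f(x+sh)=0$ for $0\le s\le s_0$. So $x+s_0h$ is extremal and has a zero product, which we have excluded. ∎

## 4. HANDICAPS OF SECTIONS OF DIFFERENT ORDERS

Theorem 2.1(iii) fails for **P**-matrices. In this section we find the best inequality that can replace it.

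If $B\in\mathbf{SU}$ and $y=Bx$, then

$$\|x-y\|^2=\|x+y\|^2-4x^Ty\le\|x+y\|^2+16\hat\kappa(B)\sigma_+(x)\le\theta(B)\|x+y\|^2,\tag{4.1}$$

because $4x_iy_i\le(x_i+y_i)^2$. Estimates of this kind are standard for Newton directions [12], and a closely related norm characterization of the handicap is given in [13, Theorem 1.1].

**LEMMA 4.1.** *Let $B$ be a **P**-matrix of order $m\ge2$. Suppose that $p=x*Bx$ has no zero component and that $p_i<0$. Then*

$$\sigma_-(x)-|p_i|\le\theta_{m-1}(B)\,\sigma_+(x).$$

*Proof.* Let $y=Bx$. Replacing $B,x,y$ by $DBD,\ D^{-1}x,\ Dy$ for a positive diagonal $D$, we may assume that $|x_j|=|y_j|$ for all $j$. Let $J$ be the set of indices other than $i$. Then

$$\|(x+y)_J\|^2=4\sigma_+(x),\qquad\|(x-y)_J\|^2=4(\sigma_-(x)-|p_i|).\tag{4.2}$$

Put $h=(I+B)^{-1}e_i$ and $k=Bh$. For $j\in J$ we have $h_jk_j=-h_j^2\le0$. Since $B\in\mathbf P$, it follows that $h_ik_i>0$. As $x_iy_i<0$, the numbers $s_1=-x_i/h_i$ and $s_2=-y_i/k_i$ have opposite signs. Thus $(x,y)$ is a convex combination of the two pairs

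$$(x^l,y^l)=(x+s_lh,\ y+s_lk),\qquad l=1,2.$$

Both pairs satisfy $(x^l+y^l)_J=(x+y)_J$. Since $x^1_i=0$ and $y^2_i=0$, we have

$$y^1_J=B_{JJ}x^1_J,\qquad y^2_J=(\mathscr P_{\{i\}}B)_{JJ}x^2_J.$$

Applying (4.1) to these two sections gives

$$\|(x^l-y^l)_J\|^2\le\theta_{m-1}(B)\|(x+y)_J\|^2,\qquad l=1,2.$$

By convexity, $\|(x-y)_J\|^2$ obeys the same bound. Now use (4.2). ∎

**THEOREM 4.1.** *For every $A\in\mathbf{SU}\cap\mathbb R^{n\times n}$ and $2\le a\le b\le n$,*

$$\theta_a(A)\le\theta_b(A)\le\frac{\lfloor b^2/4\rfloor}{\lfloor a^2/4\rfloor}\,\theta_a(A).\tag{4.3}$$

*For each $n\ge2$ there is a **P**-matrix for which the right inequality is an equality for all $a$ and $b$.*

*Proof.* We have $\lfloor(k-1)^2/4\rfloor/\lfloor k^2/4\rfloor=1-1/\lceil k/2\rceil$. So (4.3) follows once we show that

$$\theta_{k-1}(A)\ge\left(1-\frac1{\lceil k/2\rceil}\right)\theta_k(A),\qquad3\le k\le n.\tag{4.4}$$

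We may assume that $\theta_k(A)>\theta_{k-1}(A)$. Take $B$ from Lemma 3.1, and use the notation of Lemma 3.2. Applying Lemma 4.1 to an index $i\in R$ with the smallest $|p_i|$, we obtain

$$\theta_{k-1}(B)\ge(1-1/|R|)\,\theta.$$

Next let $W=W(\theta)$ and $x'=Wx$. From $Q(\theta)x=0$ we get $B^Tx'=-WBx$, so $x'*B^Tx'=-W^2p$. The negative components of this vector are indexed by $S$ and add up to $-\theta^2\sigma_+(x)$. The positive ones add up to $\theta\sigma_+(x)$. Hence Lemma 4.1, applied to $B^T$ and $x'$, gives

$$\theta_{k-1}(B)=\theta_{k-1}(B^T)\ge(1-1/|S|)\,\theta.$$

One of $R$ and $S$ has at least $\lceil k/2\rceil$ elements, and $\theta_{k-1}(A)\ge\theta_{k-1}(B)$. This proves (4.4).

For sharpness, let $E$ be the $r\times s$ matrix of ones, where $r,s\ge1$, and put

$$A_{r,s}=\begin{bmatrix}I_r&2E\\0&I_s\end{bmatrix}.$$

Write $x=(u,v)$. The last $s$ products add up to $\|v\|^2$. Each of the first $r$ products is at least $-(\mathbf 1^Tv)^2\ge-s\|v\|^2$. So $\theta(A_{r,s})\le rs$, and $u=-s\mathbf 1$, $v=\mathbf 1$ shows that equality holds.

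A pivot in the first block changes the sign of a row of $E$, and a pivot in the second block changes nothing. Up to a transformation $B\mapsto DBD$, the sections of $A_{r,s}$ are therefore identity matrices and the matrices $A_{r',s'}$ with $r'\le r$, $s'\le s$. For $r=\lfloor n/2\rfloor$ and $s=\lceil n/2\rceil$ this gives $\theta_k=\lfloor k^2/4\rfloor$ for all $k\ge2$. ∎

**REMARK 4.1.** In particular, $\theta(A)\le\lfloor n^2/4\rfloor\,\theta_2(A)$, and $\theta_2(A)$ is given explicitly by (2.2). The closest earlier result is [7, Lemma 3.3], where a combination of two vertices of a polytope is shown to capture $\theta$ up to a factor of order $n^2$.

## 5. DETERMINING THE HANDICAP

By Lemma 3.1, it is enough to treat sections of order two and critical reduced sections. We show that the handicap of a critical matrix can be found in polynomial time, without testing whether the matrix is critical. The first step is an a priori bound.

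**LEMMA 5.1.** *There is a polynomial $q$ with the following property. Let $B$ be a critical integer matrix of encoding length $\ell$, and put $M=2^{q(\ell)}$. In the notation of Lemma 3.2, $g(t):=\det Q(t)$ is not the zero polynomial, and*

$$1+M^{-1}\le\theta\le M,\qquad\sigma_+(x)\le M,\qquad|p_i|\ge M^{-1}\quad\text{for all }i.\tag{5.1}$$

*Proof.* By Lemma 3.2, $\operatorname{adj}Q(\theta)=c\,xx^T$ with $c>0$. Hence

$$g(\theta)=0,\qquad g'(\theta)=c\,x^TQ'(\theta)x=2c\,\sigma_+(x)>0.$$

Let $m$ be the order of $B$ and $H=\max|b_{ij}|$. The polynomial $g$ and the entries of $\operatorname{adj}Q(t)$ have integer coefficients, degree at most $m$, and norm $\|\cdot\|_1$ at most $(2mH)^m$. Cauchy's bound on roots gives $\theta\le2^{\operatorname{poly}(\ell)}$, and (T3) with $h(t)=t-1$ gives $\theta-1\ge2^{-\operatorname{poly}(\ell)}$. Clearly $\sigma_+(x)\le mH$.

Choose a column $\xi(t)$ of $\operatorname{adj}Q(t)$ with $\xi(\theta)\ne0$, and put $h_i(t)=\xi_i(t)(B\xi(t))_i$. Then $p_i=h_i(\theta)/\|\xi(\theta)\|^2$. The denominator is at most $2^{\operatorname{poly}(\ell)}$. The numerator is nonzero, so by (T3) its absolute value is at least $2^{-\operatorname{poly}(\ell)}$. ∎

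The next lemma removes the search over splittings. Semidefinite programs over diagonal scalings were used in [6] to recognize matrices that can be scaled to psd form. Here we use such a program to recover the sign pattern of an extremal vector.

**LEMMA 5.2.** *There is a polynomial-time algorithm that, given a square integer matrix $B$, returns a set of indices. If $B$ is critical, this set is the set $R$ of Lemma 3.2.*

*Proof.* Let $m$ be the order of $B$, and take $M\ge2$ as in Lemma 5.1. On the box $[1,M]^m$ consider

$$\Phi(w)=\max_iw_i+M\max\{0,-\lambda_{\min}(Q_w)\},\qquad Q_w=\operatorname{diag}(w)B+B^T\operatorname{diag}(w).$$

This function is convex and satisfies the assumptions of (T2). Find $w$ in the box with $\Phi(w)\le\min\Phi+\eta$, where $\eta=1/(4M^3)$, and return

$$\{i\mid w_i<1+1/(2M)\}.\tag{5.2}$$

Suppose that $B$ is critical. The diagonal of $W(\theta)$ lies in the box, and $\Phi$ equals $\theta$ there. Hence $\Phi(w)\le\theta+\eta$. Put $\tau=\max_iw_i$, $\sigma=\sigma_+(x)$, and

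$$Z=\sum_{i\in R}(w_i-1)|p_i|+\sum_{i\in S}(\tau-w_i)p_i.$$

All terms of $Z$ are nonnegative. Since $\sum_{i\in R}|p_i|=\theta\sigma$, we have

$$-\lambda_{\min}(Q_w)\ge-x^TQ_wx=-2\sum_iw_ip_i=2(\theta-\tau)\sigma+2Z.$$

By (5.1), $M\ge1/\sigma$. Therefore

$$\theta+\eta\ge\Phi(w)\ge\theta+(\theta-\tau)+2Z/\sigma.$$

We also have $\tau\le\Phi(w)\le\theta+\eta$. These two inequalities give

$$\tau\ge\theta-\eta,\qquad Z\le\eta\sigma\le\eta M.$$

As $|p_i|\ge1/M$, we obtain $w_i-1\le1/(4M)$ for $i\in R$ and $\tau-w_i\le1/(4M)$ for $i\in S$. In the latter case

$$w_i\ge\theta-\eta-\frac1{4M}\ge1+\frac1{2M}.$$

So the set (5.2) equals $R$. ∎

**LEMMA 5.3.** *Given a rational sufficient matrix $B$ of order $m\ge3$, one can compute exactly, in polynomial time, an algebraic number $\omega(B)$ of degree at most $m$ such that $\omega(B)\le\theta(B)$. Equality holds if $B$ is critical.*

*Proof.* Multiplying by a positive integer, we may assume that $B$ is integral. Let $R$ be the set returned by Lemma 5.2, let $S$ be its complement, and form $Q(t)$ as in (3.1). If $R$ or $S$ is empty, or if $\det Q(t)$ vanishes identically, put $\omega(B)=1$.

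Otherwise, *accept* a real root $t>1$ of $\det Q(t)$ if some column $\xi$ of $\operatorname{adj}Q(t)$ makes $\xi*B\xi$ negative on $R$ and positive on $S$. Let $\omega(B)$ be the largest accepted root, or $1$ if there is none. By (T1), all this takes polynomial time.

If $t$ is accepted, then $Q(t)\xi=0$. Hence $\sigma_-(\xi)=t\sigma_+(\xi)>0$, and so $t\le\theta(B)$. If $B$ is critical, then $\theta(B)$ is accepted by Lemmas 3.2, 5.1, and 5.2. ∎

We can now prove the main theorem.

**THEOREM 5.1.** *There is an algorithm that, given $A\in\mathbb Q^{n\times n}$ of encoding length $L$, decides whether $A$ is sufficient and, if it is, computes $\hat\kappa(A)$ exactly. It runs in time $3^n\operatorname{poly}(L)$ and in polynomial space. The handicap is an algebraic number of degree at most $n$.*

*Proof.* The case $n=1$ is trivial, so let $n\ge2$. Every section can be computed in time $\operatorname{poly}(L)$ by Gaussian elimination.

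First go through the at most $2^nn^2$ sections of order two. This decides sufficiency by Theorem 2.2. If $A$ is sufficient, it also gives $\theta_2(A)$ by Theorem 2.1(iv), as a number of degree at most two.

Then compute $\omega(B)$ for each reduced section $B$ of order at least three. There are at most $3^n$ of these, one for each pair of disjoint sets $T,K$. Let $\lambda$ be the maximum of $\theta_2(A)$ and the numbers $\omega(B)$. Only the current maximum has to be stored.

By Lemma 5.3 and Theorem 2.1(ii), $\lambda\le\theta(A)$. Let $k\ge2$ be the least order with $\theta_k(A)=\theta(A)$. If $k=2$, then $\lambda=\theta(A)$. If $k\ge3$, Lemma 3.1 provides a critical reduced section $B$ with $\omega(B)=\theta(B)=\theta(A)$. Thus $\hat\kappa(A)=(\lambda-1)/4$. ∎

Theorem 4.1 allows us to skip any range of orders at a known cost.

**THEOREM 5.2.** *Let $A\in\mathbb Q^{n\times n}$ be sufficient, and let $2\le a\le b\le n$. A number $\lambda$ with*

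$$\lambda\le\theta(A)\le\frac{\lfloor b^2/4\rfloor}{\lfloor a^2/4\rfloor}\,\lambda$$

*can be computed in time*

$$\operatorname{poly}(L)\sum_{k\le a\text{ or }k>b}\binom nk2^{n-k}.$$

*Proof.* Run the algorithm of Theorem 5.1, omitting the reduced sections of orders $a+1,\dots,b$. The same argument as before gives $\theta_a(A)\le\lambda\le\theta(A)$. If $\theta(A)>\theta_b(A)$, the least $k$ with $\theta_k(A)=\theta(A)$ exceeds $b$, and so $\lambda=\theta(A)$. If $\theta(A)=\theta_b(A)$, apply (4.3). ∎

**COROLLARY 5.1.** *For rational sufficient matrices of order $n\ge2$, the number $\theta$ can be approximated*

(i) *within the factor $\lfloor n^2/4\rfloor$ in time $2^n\operatorname{poly}(L)$;*

(ii) *for each $c>2$, within a factor depending only on $c$, in time $c^n\operatorname{poly}(L)$;*

(iii) *for each $\varepsilon>0$, within the factor $1+\varepsilon$ in time $c^n\operatorname{poly}(L)$, where $c<3$ depends only on $\varepsilon$.*

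*Proof.* For (i), take $a=2$ and $b=n$. In the other parts, bounded values of $n$ are handled by Theorem 5.1.

For (ii), take $a=\lfloor\gamma n\rfloor$ and $b=n$ with a small fixed $\gamma>0$. The sum in Theorem 5.2 is at most $2^{(1+H(\gamma))n}$, where $H$ is the binary entropy function. The factor tends to $\gamma^{-2}$.

For (iii), take $a=\lfloor(1/3-\gamma)n\rfloor$ and $b=\lceil(1/3+\gamma)n\rceil$. The numbers $3^{-n}\binom nk2^{n-k}$ form the binomial distribution with parameter $1/3$. By Hoeffding's inequality, the sum is at most $2\cdot3^ne^{-2\gamma^2n}$. The factor tends to $(1+3\gamma)^2/(1-3\gamma)^2$, which is below $1+\varepsilon$ for small $\gamma$. ∎

**REMARK 5.1.** These are worst-case bounds, and (T2) relies on the ellipsoid method. We make no claim of practical efficiency. We do not know whether the base $3$ in Theorem 5.1 can be lowered.

## 6. HARDNESS OF APPROXIMATING THE HANDICAP

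The matrices in this section are block triangular with positive definite diagonal blocks. They are therefore visibly in **P**, and the difficulty does not come from recognizing sufficiency. By the *exponential time hypothesis* (ETH) we mean that 3-SAT with $m$ variables cannot be solved in time $2^{o(m)}$.

**THEOREM 6.1.** *Fix $0<\delta<1$. For rational **P**-matrices of order $n$ and encoding length $L$, it is NP-hard to distinguish between*

$$\hat\kappa\le2^{-L^{1-\delta}}\qquad\text{and}\qquad\hat\kappa\ge2^{L^{1-\delta}}.$$

*Under ETH, no algorithm makes this distinction in time $2^{o(n)}\operatorname{poly}(L)$.*

*Proof.* Let $C$ be a 0–1 matrix with $m$ columns and at most three ones in each row. Deciding whether $Cz=\mathbf 1$ has a solution $z\in\{0,1\}^m$ is NP-complete [14]. The standard reduction from 3-SAT uses a bounded number of columns per variable and clause. Hence, by the sparsification lemma [11], ETH excludes solving this problem in time $2^{o(m)}$ times a polynomial.

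For $x=(z,z',\zeta)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, define matrices $J$ and $G$ by

$$Jx=(z',-z,0),\qquad Gx=(z+z'-\zeta\mathbf 1,\ Cz-\zeta\mathbf 1).$$

Put $P=J+G^TG$. Since $J$ is skew-symmetric, $x^TPx=\|Gx\|^2$. For an integer $\Gamma\ge3$, let

$$A=\begin{bmatrix}P+\varepsilon I&0\\ \Gamma^{-1}e_{2m+1}^T&1\end{bmatrix},\qquad\varepsilon=\frac1{20(m+1)\Gamma^3}.$$

This is a **P**-matrix of order $2m+2$. At a vector $(x,\xi)$, its products are the components of $x*Px+\varepsilon\,x*x$ and the number $\xi(\xi+\zeta/\Gamma)$.

*Case I. There is a 0–1 solution $z$.* Take $x=(z,\mathbf 1-z,1)$ and $\xi=-1/(2\Gamma)$. Then $Gx=0$ and $x*Px=0$. Hence $\sigma_+=\varepsilon(m+1)$ and $\sigma_-=1/(4\Gamma^2)$. It follows that $\theta(A)\ge5\Gamma$, and so $\hat\kappa(A)\ge\Gamma$.

*Case II. There is no 0–1 solution.* Let $\Pi$ be the sum of the positive components of $p=x*Px$. We claim that

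$$\Pi\ge\zeta^2/36.\tag{6.1}$$

By homogeneity we may take $\zeta=1$. Suppose that $\Pi<1/36$. The components of $p$ add up to $\|Gx\|^2\ge0$, so $\|Gx\|\le\sqrt\Pi$ and $|p_j|\le\Pi$ for all $j$.

The component of $p$ belonging to $z'_i$ is

$$z_i'\bigl(-z_i+(z_i+z_i'-1)\bigr)=z_i'(z_i'-1).$$

Thus $z'_i$ lies within $2\Pi$ of $0$ or $1$. Consequently $z_i$ lies within $2\Pi+\sqrt\Pi$ of some $z_i^*\in\{0,1\}$. Each component of the integer vector $Cz^*-\mathbf 1$ then has absolute value at most

$$\sqrt\Pi+3(2\Pi+\sqrt\Pi)<1.$$

So $z^*$ is a solution, a contradiction. This proves (6.1).

For $A$ at $(x,\xi)$ we now have $\sigma_+\ge\Pi\ge\zeta^2/36$ and

$$\sigma_+-\sigma_-\ge\xi(\xi+\zeta/\Gamma)\ge-\frac{\zeta^2}{4\Gamma^2}\ge-\frac9{\Gamma^2}\,\sigma_+.$$

Hence $\hat\kappa(A)\le9/(4\Gamma^2)\le1/\Gamma$.

Finally, let $s\ge2$ be the size of $C$. We have $L\le s^{d_0}\log_2\Gamma$ for an absolute constant $d_0$. Choose $\log_2\Gamma=s^d$ with a constant integer $d$ such that $d/(d+d_0)\ge1-\delta$. The reduction then takes polynomial time, and $\Gamma\ge2^{L^{1-\delta}}$. Since $n=2m+2$, both assertions follow. ∎

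**REMARK 6.1.** Unless $\mathrm P=\mathrm{NP}$, it follows that $\log_2(2+\hat\kappa)$ cannot be approximated in polynomial time within a factor $L^{1-\delta}$, for any $\delta>0$. The exponent is best possible, because $1\le\log_2(2+\hat\kappa)\le O(L)$ by [7, Theorem 1.2]. This addresses the question in [13].

For triangular matrices, the constant-factor hardness in [13, Theorem 1.4] comes from Max-Cut. We use the same source problem and amplify the gap by joining copies in series. Theorem 4.1 controls the handicap of the resulting matrix.

**THEOREM 6.2.** *Fix $0<\delta<1$. For rational upper triangular matrices of order $n$ with unit diagonal, it is NP-hard to distinguish between $\theta\le n^3$ and $\theta\ge2^{n^{1-\delta}}$.*

*Proof.* Take a graph with $v\ge2$ vertices, $e\ge1$ edges, and Laplacian $\Lambda$, and an integer $c$ with $1\le c\le e$. Deciding whether the maximum cut size $\mu$ exceeds $c$ is NP-complete [8].

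Form a weighted acyclic digraph, called a *link*, from a source, two copies of the vertex set, and a sink. Its arcs are

- from the source to each vertex $u$ of the first copy, with weight $1$;
- from $u$ to each vertex $u'$ of the second copy, with weight $\Lambda_{uu'}$;
- from $u'$ to the sink, with weight $1/c$.

Join $q=v^d$ links in series, identifying each sink with the next source; here $d\ge12$ is a constant. The resulting digraph has $n=q(2v+1)+1\le v^{d+3}$ vertices. Let $F$ be its weight matrix in a topological order, and put $A=I-F$.

Since $A\in\mathbf P$, every section of order two is a pivotal transform of a reduced one. The reduced section with pivot set $T$ and indices $i<j$ is

$$\begin{bmatrix}1&-b\\0&1\end{bmatrix},\qquad b=F_{ij}+F_{iT}(I-F_{TT})^{-1}F_{Tj}.$$

By (2.2), its $\theta$ equals $\max\{1,b^2/4\}$. The number $b$ is the total weight of the paths from $i$ to $j$ with all interior vertices in $T$, the weight of a path being the product of its arc weights.

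This total is zero if $T$ omits a junction of two links strictly between $i$ and $j$. Otherwise it is a product of contributions from complete links and from at most two partial links. A partial link contributes at most $\sum|\Lambda_{uu'}|=4e$ in absolute value. A complete link contributes $\chi^T\Lambda\chi'/c$, where $\chi,\chi'$ are the incidence vectors of $T$ in the two copies. By the Cauchy–Schwarz inequality, $|\chi^T\Lambda\chi'|\le\mu$. Equality holds when $\chi=\chi'$ describes a maximum cut.

If $\mu\le c$, then always $|b|\le16e^2$, and Theorem 4.1 gives $\theta(A)\le16e^4n^2\le n^3$. If $\mu\ge c+1$, some section has $b\ge(1+1/c)^q\ge2^{q/c}$. Then

$$\log_2\theta(A)\ge2v^{d-2}-2\ge v^{d-2}\ge n^{(d-2)/(d+3)}.$$

It remains to choose $d$ so large that the last exponent is at least $1-\delta$. ∎

## 7. CONTINUITY OF THE HANDICAP

The conjecture in [16, Remark 6.1] already fails for order two. For $k\ge1$ and $\varepsilon>0$, the sufficient matrix

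$$\begin{bmatrix}0&k\varepsilon\\-\varepsilon&0\end{bmatrix}$$

has $\theta=k$, although it tends to zero with $\varepsilon$. Thus [16, Remark 4.2(ii)] also needs a restriction; none of the results quoted in Section 2 depends on that remark. The next theorem gives the exact restriction for every order. Two principal minors are called *adjacent* if their index sets have the form $U$ and $U+i$ with $i\notin U$.

**THEOREM 7.1.** *Let $A\in\mathbf{SU}\cap\mathbb R^{n\times n}$.*

(i) *If no two adjacent principal minors of $A$ both vanish, then the restriction of $\hat\kappa$ to $\mathbf{SU}\cap\mathbb R^{n\times n}$ is continuous at $A$.*

(ii) *Otherwise, every neighborhood of $A$ contains **P**-matrices of arbitrarily large handicap.*

*Proof.* (i) We may assume that $n\ge2$. For fixed $\kappa$, condition (1.1) defines a closed set of matrices, so $\theta$ is lower semicontinuous. Suppose that sufficient matrices $A_\nu$ tend to $A$ and that

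$$\theta(A_\nu)\to\theta^*\in(\theta(A),\infty].$$

By Lemma 3.1, $\theta(A_\nu)=\theta(B_\nu)$ for a section $B_\nu=(\mathscr P_TA_\nu)_{KK}$ that has order two or is critical. Passing to a subsequence, we may take $T$ and $K$ fixed.

If $A_{TT}$ is singular, replace $T$ by $T\triangle\{i\}$ for some $i\in K$. The new principal submatrix of $A$ is nonsingular by hypothesis, and for large $\nu$ the replacement merely pivots $B_\nu$. So we may assume that $B_\nu\to B:=(\mathscr P_TA)_{KK}$. By (2.1), $B$ has no two adjacent vanishing principal minors. In each of three cases we show that $\theta^*\le\theta(B)$, which contradicts $\theta(B)\le\theta(A)$.

*Case I. $|K|=2$.* Here $b_{11}b_{22}$ and $\det B$ are not both zero, so (2.2) is continuous at $B$.

*Case II. $B\in\mathbf P$.* The ratio $\sigma_-/\sigma_+$ is jointly continuous in the **P**-matrix and the unit vector. Hence $\theta$ is continuous on **P**, as noted in [16, Remark 2.1].

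*Case III. $|K|\ge3$ and $B\notin\mathbf P$.* Choose a minimal set $U$ with $\det B_{UU}=0$, and $i\in U$. After pivoting $B$ and all $B_\nu$ on $U-i$, we have $b_{ii}=0$. The adjacent minors are nonzero, so $b_{ij}b_{ji}\ne0$ for all $j\ne i$.

Apply Lemma 3.2 to the critical matrices $B_\nu$. We may assume that $R$ and $S$ do not depend on $\nu$. Choose $j$ in the class that does not contain $i$, and put $t_\nu=\theta(B_\nu)$. The submatrix of $Q(t_\nu)$ on $\{i,j\}$ is psd, which gives

$$\left|t_\nu^{1/2}\beta_\nu+t_\nu^{-1/2}\beta'_\nu\right|\le2\sqrt{(B_\nu)_{ii}(B_\nu)_{jj}}\ \longrightarrow\ 0.$$

Here $\beta_\nu,\beta'_\nu$ are the entries $(B_\nu)_{ij}$ and $(B_\nu)_{ji}$ in a fixed order. Their limits $\beta,\beta'$ are nonzero. Since $t_\nu\ge1$, the sequence $t_\nu$ is bounded and $\theta^*=|\beta'/\beta|$. By (2.2), this is at most the value of $\theta$ for the principal submatrix of $B$ on $\{i,j\}$. Hence $\theta^*\le\theta(B)$.

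(ii) Fix an index $i$ for which the minors on some $U\not\ni i$ and on $U+i$ vanish, and take such a $U$ minimal. Then $U\ne\varnothing$; choose $j\in U$. One of the sets $U-j$ and $U-j+i$ has a nonzero minor. Call it $T$, and put $B=\mathscr P_TA$.

By (2.1), $b_{jj}=0$ and the minor of $B$ on $\{i,j\}$ is zero. Theorem 2.1(i) then gives $b_{ij}=b_{ji}=0$. The map $\mathscr P_T$ is continuous at $B$, sends $B$ to $A$, and preserves both **P** and $\theta$. So it is enough to prove the assertion for $B$.

For $\varepsilon>0$, put

$$B^\varepsilon=B+\varepsilon(I-e_je_j^T),\qquad Y=\{k\ne j\mid b_{jk}=b_{kj}=0\}.$$

Note that $i\in Y$. Expand a principal minor of $B^\varepsilon$ in powers of $\varepsilon$. The coefficients are sums of principal minors of $B$ and so are nonnegative. If the index set omits $j$, the minor is positive. If it contains $j$ and some $k\notin Y+j$, the minor is again positive, because the minor of $B$ on $\{j,k\}$ is $-b_{jk}b_{kj}>0$. The remaining index sets are $V+j$ with $V\subset Y$.

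Now let

$$B'=B^\varepsilon+\rho\,e_ie_j^T+\rho^3e_je_j^T.$$

For small $\rho>0$, the positive principal minors of $B^\varepsilon$ stay positive. For $V\subset Y$, row $j$ of $B'_{V+j,V+j}$ vanishes off the diagonal, so this minor equals $\rho^3\det B^\varepsilon_{VV}>0$. Thus $B'\in\mathbf P$. Applying (2.2) to its principal submatrix on $\{i,j\}$ gives

$$\theta(B')\ge\frac{\rho^2}{4(b_{ii}+\varepsilon)\rho^3}.$$

For fixed $\varepsilon$, the right side tends to infinity as $\rho\to0$. Since $\varepsilon$ can be arbitrarily small, the assertion follows. ∎
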